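# How well a tree can imitate a polytree: tight bounds for maximum likelihood structure learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the approximability of the maximum likelihood polytree. Dasgupta (1999) proved that the Chow–Liu tree has negative log-likelihood within a logarithmic factor of the best polytree, and that some constant factor is NP-hard to achieve. We determine when a constant factor is possible.

On binary data the Chow–Liu tree is a *2-approximation*, with no assumption on the distribution or on the in-degree of the polytree, and the constant 2 is tight. For alphabets of size $q$ its worst-case ratio is $\Theta(\log\log q/\log\log\log q)$. Against polytrees of in-degree $k$ its ratio is exactly $k$, and we show that a ratio of $\Omega(k)$ is unavoidable unless P = NP. When neither the alphabet nor the in-degree is bounded, *every* constant factor is NP-hard.

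The upper bounds come from new inequalities on the entropy lost by treating the parents of a variable as independent given that variable.

## 1 Introduction

Choosing the graph of a Bayesian network to maximize the likelihood of a data set is a basic problem in machine learning. If every variable may have only one parent, a spanning tree computation solves it (Chow and Liu, 1968). The natural next class is that of *polytrees*, directed graphs whose underlying undirected graph, or *skeleton*, is a forest. They let a variable depend jointly on many causes, and belief propagation on them is still exact (Pearl, 1988).

Dasgupta (1999) began the study of their approximability. He showed that the negative log-likelihood of the Chow–Liu tree exceeds that of the best polytree on $n$ variables by a factor $O(\log n)$. He also proved a bound $O(1+\log(H_{\max}/H_{\min}))$, where $H_{\max}$ and $H_{\min}$ are the extreme entropies of single variables. In the other direction, he showed that for in-degree two some factor larger than one is NP-hard. Both upper bounds are unbounded even for binary data, since a binary feature can be arbitrarily rare.

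As far as we know, this gap has not been narrowed since. Later work gives exact and approximation algorithms for maximizing general decomposable scores (Gaspers et al., 2015; Harviainen et al., 2026), or assumes that the skeleton is known (Choo et al., 2024; Bhattacharyya et al., 2024). For bounded treewidth, Karger and Srebro (2001) approximate the *gain* in log-likelihood over the independent model. Such a guarantee does not bound the ratio of the negative log-likelihoods.

We make two contributions.

First, we remove the dependence on $n$ and on $H_{\max}/H_{\min}$. The Chow–Liu tree is a constant-factor approximation whenever the alphabet or the in-degree is bounded, and we find its worst-case ratio in both parameters.

Second, we show that some such restriction is necessary for every efficient algorithm, and that the dependence on the in-degree is optimal up to a constant.

## 2 Overview of results

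Let $P$ be a distribution on $n$ variables with finite alphabets. In computational statements, $P$ is the empirical distribution of a table of samples. Logarithms are natural. The least average negative log-likelihood attainable with a directed acyclic graph $T$ is
$$\mathrm{cost}(T)=\sum_v H(v\mid \mathrm{pa}(v)).$$
Let $\mathrm{OPT}$ be the least cost of a polytree, and $\mathrm{OPT}_k$ the least cost of a polytree of in-degree at most $k$. The Chow–Liu algorithm attains $\mathrm{CL}=\mathrm{OPT}_1$ in polynomial time. We never assume that $P$ factorizes over a polytree.

**Theorem 1.** *If all variables are binary, then $\mathrm{CL}\le 2\,\mathrm{OPT}$. The constant 2 cannot be lowered.*

**Theorem 2.** *Suppose every variable takes at most $q\ge2$ values, and let $A\ge16$ satisfy $A^{A-1}\ge\ln q$. Then $\mathrm{CL}\le 1000A\cdot\mathrm{OPT}$. As $q\to\infty$, the worst-case ratio is $\Theta(\log\log q/\log\log\log q)$.*

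In the next two theorems the alphabets are unrestricted.

**Theorem 3.** *For every $k$ we have $\mathrm{CL}\le k\,\mathrm{OPT}_k$, and the factor $k$ cannot be lowered. There is a constant $c>0$ such that, for every sufficiently large fixed $k$, approximating $\mathrm{OPT}_k$ within a factor $ck$ is NP-hard.*

**Theorem 4.** *For every constant $K\ge1$, approximating $\mathrm{OPT}$ within a factor $K$ is NP-hard.*

### 2.1 Outline of the techniques

We keep the skeleton of the best polytree and direct it away from a root. This may reverse all arcs from parents $X_1,\dots,X_d$ into a variable $Y$, after which the tree pays $\sum_iH(X_i\mid Y)$. A telescoping identity gives this family a share $\Delta\ge H(X_1,\dots,X_d\mid Y)$ of the polytree's cost (Lemma 5). So we must compare a sum of conditional entropies with $\Delta$.

For binary variables the sum is at most $2\Delta$, however large $d$ is (Lemma 8). For larger alphabets we split the parents, separately for each sample, into a few with large surprisal and the rest. The rest are paid for by a second, nonlinear entropy functional that also telescopes (Lemma 11).

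The hardness proofs stack many copies of a packing problem. Given a complete packing, a polytree pays for its information once and reuses it in every round. When large packings do not exist, it pays again in every round.

## 3 Preliminaries

We often use Gibbs' inequality: $H(U)\le \mathbb E[-\ln R(U)]$ for every nonnegative $R$ of total mass at most one.

### 3.1 Dividing the cost among families

Fix a polytree $T$ and choose a root in each component of its skeleton. The *family* of $v$ is $F_v=\{v\}\cup\mathrm{pa}(v)$. Its *entry* $e(v)$ is the member closest to the root. Call $v$ *inward* if $e(v)=v$, and *outward* otherwise.

Assign each edge to its endpoint farther from the root. The arcs into $v$ go to the members of $F_v\setminus\{e(v)\}$, one each. Thus every non-root variable is a non-entry member of exactly one family. For any function $G$ on variables, it follows that
$$\sum_v\Big(\sum_{u\in\mathrm{pa}(v)}G(u)-G(e(v))\Big)=-\sum_{u\text{ root}}G(u).\tag{1}$$
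Define
$$\Delta_v=H(v\mid\mathrm{pa}(v))+\sum_{u\in\mathrm{pa}(v)}H(u)-H(e(v)).$$

**Lemma 5.**

(a) $\mathrm{cost}(T)=\sum_{u\text{ root}}H(u)+\sum_v\Delta_v$.

(b) $\Delta_v\ge H(F_v\mid e(v))\ge0$.

(c) *If $v$ is outward, then* $\Delta_v\ge\sum_{u\in\mathrm{pa}(v)\setminus\{e(v)\}}H(u)$.

*Proof.* Part (a) is (1) with $G=H$. Part (b) is subadditivity of entropy. Part (c) follows from the definition. ∎

**Corollary 6.**
$$\mathrm{CL}\le\sum_{u\text{ root}}H(u)+2\sum_{v\text{ outward}}\Delta_v+\sum_{v\text{ inward}}\ \sum_{u\in\mathrm{pa}(v)}H(u\mid v).$$
*In particular, $\mathrm{CL}\le k\,\mathrm{OPT}_k$.*

*Proof.* Direct the skeleton away from the roots. The non-entry members of an outward family then cost $H(v\mid e(v))+\sum_{u\in\mathrm{pa}(v)\setminus\{e(v)\}}H(u\mid v)$, which is at most $2\Delta_v$ by (b) and (c). This proves the inequality.

For inward $v$, each $H(u\mid v)$ is at most $\Delta_v$ by (b). So (a) gives the last claim for $k\ge2$, and $k=1$ is trivial. ∎

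### 3.2 Difference trees

Parity constructions separating trees from polytrees appear in Dasgupta (1999). We use the following version both for tightness and for hardness.

Take a complete $r$-ary tree, $r\ge2$, with leaves at level 1 and root at level $L+1$. Give the leaves independent uniform values in $\mathbb Z_m$. A node $\nu$ with children $\nu_1,\dots,\nu_r$ has value
$$\zeta_\nu=(\zeta_{\nu_1}-\zeta_{\nu_r},\dots,\zeta_{\nu_{r-1}}-\zeta_{\nu_r}).$$
The pair consisting of $\zeta_\nu$ and any one child's value is a bijective function of the children's values. Hence a value at level $h$ is uniform on $\mathbb Z_m^{(r-1)^{h-1}}$, and the following hold.

- **(D1)** Disjoint subtrees carry independent values.
- **(D2)** Given $\zeta_\nu$, the values inside the subtree of $\nu$ are independent of those outside it.
- **(D3)** The values of any two distinct nodes are independent.

**Proposition 7.** *The tightness claims in Theorems 1, 2 and 3 hold.*

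*Proof.* Take $m=2$ and use the node values as variables. Directing all edges upward gives a polytree of in-degree $r$ and cost $r^L\ln2$. By (D3),
$$\mathrm{CL}=r^L\ln2\,\sum_{h=0}^L(1-1/r)^h.$$
The ratio tends to $r$ as $L\to\infty$, and for $r=2$ the variables are binary. For $L=r$ the ratio is at least $r/2$, and the alphabets have size at most $2^{r^r}$. ∎

## 4 The price of reversing a family

Throughout this section, $X=(X_1,\dots,X_d)$ and $Y$ have an arbitrary joint distribution. Write $f(y\mid x)=P(Y=y\mid X=x)$, choosing any distribution $f(\cdot\mid x)$ when $x$ has probability zero. Put
$$\Delta=\sum_iH(X_i)+H(Y\mid X)-H(Y)\ \ge\ H(X\mid Y).$$
This is $\Delta_v$ for an inward variable $v=Y$ with parents $X$.

### 4.1 Binary variables

**Lemma 8.** *If $X_1,\dots,X_d,Y$ are binary, then $\sum_iH(X_i\mid Y)\le2\Delta$.*

*Proof.* Discard constant $X_i$. The claim is clear for $d\le1$, so assume $d\ge2$. Relabel so that the odds $o_i=P(X_i=1)/P(X_i=0)$ lie in $(0,1]$ and $o=o_1$ is the largest. Put $\sigma=\sum_{i\ge2}o_i$ and $Z=\prod_i(1+o_i)$. The product of the marginals of $X$ is $Q(x)=Z^{-1}\prod_io_i^{x_i}$.

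We will find positive product functions $g_0,g_1$ on $\{0,1\}^d$ with
$$g_y(x)\ge f(y\mid x)\prod_io_i^{x_i},\qquad \|g_0\|_2+\|g_1\|_2\le Z.\tag{2}$$
This suffices. Indeed, $R_y=g_y^2/\|g_y\|_2^2$ is a product distribution, the numbers $\rho_y=\|g_y\|_2/Z$ sum to at most one, and $Q(x)f(y\mid x)\le\rho_y\sqrt{R_y(x)}$. By Gibbs' inequality,
$$\Delta+H(Y)=\mathbb E\big[-\ln\big(Q(X)f(Y\mid X)\big)\big]\ge H(Y)+\tfrac12\sum_iH(X_i\mid Y).$$

On $[0,1]$ the function $\ln(1+z^2)$ is convex and $\ln(1+z)$ is concave. So if $0<z_i\le s\le1$ and $\sum_iz_i=js$, then
$$\prod_i(1+z_i^2)\le(1+s^2)^j,\qquad\prod_i(1+z_i)\ge(1+s)^j.\tag{3}$$

*Case 1: $j=\sum_io_i\ge2$.* Take $g_y(x)=\prod_io_i^{x_i}$. By (3) with $s=1$, the norms sum to at most $2\cdot2^{j/2}\le2^j\le Z$.

*Case 2: $\sum_io_i=2s<2$ and $o\le\sigma$.* Every $o_i$ is then at most $s$. Take
$$u_y=s+(1-s)f(y\mid \mathbf 0),\qquad g_y(x)=u_y\prod_i(o_i/u_y)^{x_i}.$$
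The first condition in (2) holds because $f(y\mid\mathbf0)\le u_y\le1$. By (3), $\|g_y\|_2\le u_y+s^2/u_y$. The sum of these two bounds is convex in $f(0\mid\mathbf0)$ and equals $(1+s)^2$ at both endpoints. Finally, $(1+s)^2\le Z$ by (3).

*Case 3: $\sigma<o$.* Let $\mathbf e=(1,0,\dots,0)$ and set
$$u_y=\sqrt{o\sigma}+(1-\sqrt{o\sigma})f(y\mid\mathbf0),\qquad u_y'=\sqrt{\sigma/o}+(1-\sqrt{\sigma/o})f(y\mid\mathbf e).$$
Put $t_y=1/\min(u_y,u_y')$, so that $1\le t_y\le1/\sigma$, and take
$$g_y(x)=u_y^{1-x_1}(ou_y')^{x_1}\prod_{i\ge2}(o_it_y)^{x_i}.$$
The first condition in (2) holds at $\mathbf0$ and $\mathbf e$ by the choice of $u_y,u_y'$. Everywhere else $g_y$ contains at least one factor $t_y$, and $u_yt_y,\ u_y't_y\ge1$.

By (3), $\|g_y\|_2\le V(u_y,u_y')$, where
$$V(u,u')=\sqrt{(u^2+o^2u'^2)\big(1+\sigma^2/\min(u,u')^2\big)}.$$
This is the larger of the Euclidean norms of $(u,ou',\sigma,o\sigma u'/u)$ and $(u,ou',\sigma u/u',o\sigma)$. All entries are nonnegative and convex in each argument separately, so $V$ is convex in each argument separately.

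It is therefore enough to bound $\sum_yV(u_y,u_y')$ when $f(0\mid\mathbf0)$ and $f(0\mid\mathbf e)$ lie in $\{0,1\}$. If they differ, the sum is
$$V(1,\sqrt{\sigma/o})+V(\sqrt{o\sigma},1)=(1+o\sigma)+(o+\sigma).$$
If they agree, it is
$$\sqrt{(1+o\sigma)^2+(o-\sigma)^2}+\sqrt{2\sigma(o+\sigma)}\le\Big(1+o\sigma+\frac{o-\sigma}2\Big)+\frac{o+3\sigma}2.$$
In both cases it is at most $(1+o)(1+\sigma)\le Z$. ∎

*Proof of Theorem 1.* Apply Lemma 8 to each inward family in Corollary 6, and use Lemma 5(a). Tightness is Proposition 7. ∎

### 4.2 General alphabets

Fix $A$ as in Theorem 2, put $B=A^A$, and define for $t\ge0$
$$g(t)=\frac1{\ln A}\ln\frac{1+t}{1+t/B},\qquad\varphi(t)=t\,(2A+2-g(t)).$$
The function $g$ increases from $0$ to $A$, and
$$t\,g'(t)=\frac1{\ln A}\cdot\frac t{1+t}\cdot\frac{B-1}{B+t}\in[0,1].\tag{4}$$
Consequently $A+1\le\varphi'\le2A+2$. Nonlinear averages of code lengths go back to Campbell (1965). We use the following one.

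**Definition.** The *discounted entropy* of $U$ is $\Phi(U)=\min_R\mathbb E\,\varphi(-\ln R(U))$, where $R$ ranges over distributions on the support of $U$.

Since $\varphi$ is increasing, allowing total mass below one does not change the minimum. The optimal code lengths are close to the usual ones.

**Proposition 9.** *If $R$ attains $\Phi(U)$, then $-\ln R(a)$ is within a factor 2 of $-\ln P(U=a)$ for every $a$ in the support.*

*Proof.* The minimizer has full support. By the Lagrange condition, $R(a)$ is proportional to $P(U=a)\,\varphi'(-\ln R(a))$. Since $\varphi'$ varies by at most a factor 2, the odds against $a$ under $R$ and under $P$ are within a factor 2. The code length is $\ln(1+\text{odds})$, which is increasing, concave and zero at zero. ∎

We also need a bound on the failure of additivity for sparse vectors.

**Proposition 10.** *If a random vector $Z$ always has at most $A$ coordinates different from a symbol $\bot$, then $\sum_iH(Z_i)\le4A\,H(Z)$.*

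*Proof.* Let $z^*$ be the most likely value of $Z$. Every value differs from it in at most $2A$ coordinates. The surprisal of $Z_i$ is at most that of $Z$, so the terms of $\sum_iH(Z_i)$ coming from symbols other than $z_i^*$ total at most $2A\,H(Z)$.

The term coming from $z_i^*$ is at most $P(Z_i\ne z_i^*)$. These terms total at most $2A\,P(Z\ne z^*)\le2A\,H(Z)$, because $H(Z)\ge-\ln P(Z=z^*)$. ∎

**Lemma 11.** *Suppose $X_1,\dots,X_d,Y$ each take at most $q$ values, and put*
$$\Gamma=(2A+2)H(Y\mid X)+\sum_i\Phi(X_i)-\Phi(Y).$$
*Then $\Gamma\ge0$ and $\sum_iH(X_i\mid Y)\le(5A+24)\Delta+432\,\Gamma$.*

*Proof.* Let $\ell_i$ and $\ell_Y$ be the surprisals of $X_i$ and $Y$, that is, minus the logarithms of the marginal probabilities of their observed values. Put $S=\sum_i\ell_i$. At a given sample, call $i$ *light* if $\ell_i\le S/A$, and *heavy* otherwise. At most $A$ indices are heavy. Define
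$$\psi(t)=\frac{t^2}{1+t},\qquad W_i=\mathbb E\big[\psi(\ell_i)\,;\ i\text{ light},\ \ell_i\le\ln q\big].$$

*Step 1: $\sum_iW_i\le24\,\Gamma$.* Let $R_i$ attain $\Phi(X_i)$, and put $\ell_i'=-\ln R_i(X_i)$ and $S'=\sum_i\ell_i'$. The distribution $y\mapsto\sum_xf(y\mid x)\prod_iR_i(x_i)$ gives $Y$ a code length of at most $S'-\ln f(Y\mid X)$. Hence $\Phi(Y)\le\mathbb E\varphi(S')+(2A+2)H(Y\mid X)$, and
$$\Gamma\ge\mathbb E\sum_i\ell_i'\,\big(g(S')-g(\ell_i')\big).$$
Every summand is nonnegative.

If $i$ is light and $\ell_i\le\ln q$, Proposition 9 gives $A\ell_i'/4\le\min(S',B)$. Integrating $g'$ over $[\ell_i',A\ell_i'/4]$ using (4), we get
$$g(S')-g(\ell_i')\ge\frac{\ln(A/4)}{3\ln A}\cdot\frac{\ell_i'}{1+\ell_i'}\ge\frac16\cdot\frac{\ell_i'}{1+\ell_i'}.$$
That summand is therefore at least $\psi(\ell_i')/6\ge\psi(\ell_i)/24$.

*Step 2: heavy indices.* Let $Z_i=X_i$ if $i$ is heavy, and $Z_i=\bot$ otherwise. The vector $Z$ is a function of $X$. Proposition 10, applied conditionally on $Y$, gives $\sum_iH(Z_i\mid Y)\le4A\Delta$. Also,
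$$H(X_i\mid Y)\le H(Z_i\mid Y)+H(X_i\mid Z_i).$$

*Step 3: light indices.* When $Z_i=\bot$, encode $X_i$ with the distribution proportional to the square of its marginal. A symbol of surprisal $\ell$ gets length at most $\ln(1+(e^\ell-1)^2)$. This is at most $2\ell$ always, and at most $3\ell^2$ for $\ell\le1$, so it is at most $6\psi(\ell)$. Thus
$$H(X_i\mid Z_i)\le6W_i+6\,\mathbb E\big[\ell_i\,;\ i\text{ light},\ \ell_i>\ln q\big].$$
Split the last expectation as $J_i+J_i'$, according to whether $\ell_Y<S/2$ or $\ell_Y\ge S/2$.

*Step 4: $\sum_iJ_i\le4\Delta$.* Let $D=S-\ln f(Y\mid X)-\ell_Y$, so that $\mathbb ED=\Delta$. If $Q$ is the product of the marginals of $X$, then
$$\mathbb Ee^{-D}=\sum_{x,y}P(x\mid y)\,Q(x)f(y\mid x)\le1.$$
So the nonnegative variable $D-1+e^{-D}$ has mean at most $\Delta$. A sample contributing to some $J_i$ has $S\ge A\ln q>4$ and $D\ge S/2$. At that sample $D-1+e^{-D}\ge S/4$, while the total contribution is at most $S$.

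*Step 5: $J_i'\le2W_i$ for all but at most $A$ indices.* A sample contributing to $J_i'$ has $\ell_Y\ge8\ell_i$. Consider a symbol of $X_i$ with probability $p<1/q$. The event $\ell_Y\ge8\ln(1/p)$ has probability at most $qp^8\le p^7$, so this symbol contributes at most $p^7\ln(1/p)\le p^6$.

The most likely symbol of $X_i$ has probability $p_i\ge1/q$ and is not among these symbols. Hence $J_i'\le p_i(1-p_i)^2$.

Call $i$ *exceptional* if $\ln(1/p_i)>\frac1A\sum_j\ln(1/p_j)$. There are at most $A$ such indices. Since $S\ge\sum_j\ln(1/p_j)$, any other index is light whenever $X_i$ takes its most likely value. For such an index,
$$W_i\ge p_i\,\psi(\ln(1/p_i))\ge p_i(1-p_i)^2/2.$$

Finally, use $H(X_i\mid Y)\le\Delta$ for exceptional indices and Steps 2–5 for the others:
$$\sum_iH(X_i\mid Y)\le A\Delta+4A\Delta+24\Delta+18\sum_iW_i.$$
Step 1 completes the proof. ∎

*Proof of Theorem 2.* Define
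$$\Gamma_v=(2A+2)H(v\mid\mathrm{pa}(v))+\sum_{u\in\mathrm{pa}(v)}\Phi(u)-\Phi(e(v)).$$
This is nonnegative, by inspection for outward $v$ and by Lemma 11 for inward $v$. By (1), $\sum_v\Gamma_v\le(2A+2)\,\mathrm{cost}(T)$. Corollary 6 and Lemma 11 now give
$$\mathrm{CL}\le\big(5A+24+432(2A+2)\big)\mathrm{cost}(T)\le1000A\cdot\mathrm{cost}(T).$$
We may take $A=O(\log\log q/\log\log\log q)$, and Proposition 7 gives the matching lower bound. ∎

## 5 Hardness of approximation

### 5.1 From packings to data

**Definition.** A *packing instance* consists of:

- a set $\Omega$ of $N$ points;
- a family $\mathcal E$ of $b$-element subsets, $b\ge2$, such that two sets share at most one point and each point lies in one or two sets;
- partitions $\Pi_1,\dots,\Pi_M$ of $\Omega$ into *cells*, where cells of different partitions count as distinct.

A *packing* places some of the sets into cells containing them, so that sets in the same cell are disjoint. It is *complete* if it places every set.

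Note that $N/b\le|\mathcal E|\le N$.

Fix a constant $r>\max(b,3)$, and put $L=r$ and $m=3N^L$. A sample consists of a difference tree $\zeta$ with these parameters and an independent uniform $\omega\in\Omega^L$. There are $N^Lm^{r^L}$ equally likely samples, so the full table has polynomial size.

Each variable is specified by a node $\nu$ and an event concerning $\omega$. When the event holds, the variable is *active* and equals $\zeta_\nu$. Otherwise it equals $\bot$. Its *level* is the level of $\nu$. To keep the two graphs apart, "above" and "below" refer to the difference tree, and "parent" refers to the polytree.

A *block* of round $h\in\{1,\dots,L\}$ is a pair $(\tau,\mu)$, where $\tau\in\Omega^{L-h}$ and $\mu$ is a node of level $h+1$. Round $h$ has $(Nr)^{L-h}$ blocks. For $U\subseteq\Omega$, write $[U,\tau]$ for the event that $\omega_h\in U$ and $\omega_{>h}=\tau$. The block contains three kinds of variables.

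- **Set variables** $(\nu,[E,\tau])$, for each $E\in\mathcal E$ and each $\nu$ directly below $\mu$.
- **Cell variables** $(\mu,[C,\tau])$, for each cell $C$.
- **Union variables.** For each $\Pi_j$ with more than one cell, merge its cells along a tree of fan-in at most $k$ with at most $N/(k-1)+1$ internal vertices. Each internal vertex, representing a union $U$, gives a variable $(\mu,[U,\tau])$.

Thus each $\Pi_j$ supplies one variable $(\mu,[\Omega,\tau])$, the *$j$-th output* of the block. We also add $M$ copies of $(\nu,\{\omega=\tau\})$ for each leaf $\nu$ and each $\tau\in\Omega^L$. These are the outputs of round 0.

**Lemma 12.** *If a complete packing exists, some polytree has cost at most $2Mr^L\ln m$. Its set variables have $b$ parents, its cell variables at most $r\max_C|C|$, and its union variables at most $k$.*

*Proof.* Suppose $E$ is placed in a cell of $\Pi_j$. Give $(\nu,[E,\tau])$ as parents the previous round's $j$-th outputs $(\nu,[\{a\},\tau])$ for $a\in E$. For each $\nu$ directly below its node, a cell variable of $\Pi_j$ takes the set variables placed in that cell and the $j$-th outputs for its remaining points. Union variables follow their merging trees.

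The graph is acyclic and every variable has at most one outgoing arc, so it is a polytree. Every variable outside round 0 is a function of its parents. Round 0 has $Mr^LN^L$ variables, each of entropy at most
$$N^{-L}\big(\ln m+\ln(eN^L)\big)\le2N^{-L}\ln m.\qquad∎$$

For lower bounds we reveal $\omega$ for free. Put $\bar H(\cdot)=H(\cdot\mid\omega)/\ln m$, and define $\bar I$, $\bar\Delta_v$ and the cost $\bar c(T)$ accordingly. Then $\bar c(T)\le\mathrm{cost}(T)/\ln m$. Lemma 5 holds for $\bar H$ by averaging over $\omega$. Let
$$w_h=N^{-(L-h+1)}(r-1)^{h-1}.$$
A set variable of level $h$ has $\bar H=bw_h$. All other variables of level at most $h$ have $\bar H\le bw_h$, and all variables of higher level have $\bar H\ge(r-1)w_h\ge bw_h$.

The number $s_h=r|\mathcal E|(Nr)^{L-h}$ of set variables of level $h$ satisfies
$$s_hw_h\ge r^L/(4b),\tag{5}$$
since $(1-1/r)^r\ge1/4$. We also record an immediate property of the construction.

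$(*)$ A variable other than $(\nu,[E,\tau])$ that has node $\nu$ is inactive throughout all but at most one of the events $[\{a\},\tau]$, $a\in E$.

Call a polytree *monotone* if no variable has a parent of higher level.

**Lemma 13.** *Every polytree $T_0$ contains a monotone polytree $T$ with $\bar c(T)\le2\bar c(T_0)$.*

*Proof.* Suppose $v$ has a parent $y$ of higher level. By (D3) the two are independent given $\omega$, and $\bar H(y)\ge\bar H(v)$. Hence $\bar\Delta_v\ge\bar H(v)$: use Lemma 5(b) if $e(v)\in\{v,y\}$, and Lemma 5(c) otherwise. Deleting all arcs into all such $v$ raises the cost by at most $\sum_v\bar\Delta_v\le\bar c(T_0)$. ∎

Root a monotone polytree $T$, and order the parents of each variable by decreasing level. Say that a variable *covers* $x=(\nu,[E,\tau])$ if its node is strictly above $\nu$ and it is active whenever $x$ is.

**Definition.** A variable $v$ *holds* the set variable $x=(\nu,[E,\tau])$ if $v$ is inward, $x$ is a parent of $v$, and:

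1. $v$ covers $x$;
2. no parent of $v$ covers $x$;
3. no earlier parent of $v$ is a set variable $(\nu,[E',\tau])$ with $E'\cap E\ne\emptyset$.

**Lemma 14.** *If $T$ is monotone and, in every round, at least a fraction $\delta$ of the set variables are not held, then $\bar c(T)\ge\delta r^{L+1}/(8b)$.*

*Proof.* By (5), it suffices to charge $w_h$ for each unheld $x=(\nu,[E,\tau])$ of level $h$ against twice the decomposition in Lemma 5(a). A root pays with its own entropy. Otherwise $x$ is a non-entry member of exactly one family $F_v$.

Suppose $v$ is outward. One copy of $\bar\Delta_v$ pays for all its non-entry parents, by Lemma 5(c). If $x=v$, a second copy pays for $x$, because $\bar\Delta_v\ge\bar H(x\mid e(v))\ge w_h$ by (D3) and $(*)$.

Suppose $v$ is inward. The chain rule gives
$$\bar\Delta_v=\sum_{u\in\mathrm{pa}(v)}\big[\bar H(u)-\bar I(v;u\mid\text{earlier parents})\big].$$
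Each bracket is an average over $\omega$ of nonnegative terms. The bracket of $x$ is at least $w_h$ if, for some $a\in E$, the conditional mutual information vanishes at every $\omega\in[\{a\},\tau]$. We check this in each case.

- *The node $\nu$ lies outside the subtree of $v$'s node.* By monotonicity, the subtree of each parent's node lies inside that subtree or is disjoint from it. The information vanishes by (D1).
- *The node $\nu$ lies in that subtree, but condition 1 fails.* Then $v$ is inactive throughout some $[\{a\},\tau]$. If $v$ has node $\nu$, this is $(*)$. Otherwise it holds because the activity of $v$ depends only on $\omega_h,\dots,\omega_L$.
- *Condition 1 holds and condition 2 fails.* The covering parent precedes $x$. Its node is above $\nu$, and equal to or below the node of $v$. The information vanishes by (D2).
- *Condition 3 fails.* For $a\in E\cap E'$, the variable $x$ equals an earlier parent on $[\{a\},\tau]$. ∎

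### 5.2 Bounded in-degree

We start from the following result of Feige (1998). Consider formulas in which every clause has three distinct variables and every variable occurs five times. For some $\gamma_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma_0$ of the clauses.

**Lemma 15.** *For some $\gamma>0$, it is NP-hard to distinguish instances with a complete packing from instances in which every packing omits at least a fraction $\gamma$ of the sets. This holds with $b=4$, $M=61$ and cells of size at most 12.*

*Proof.* Apply the standard step of giving each occurrence its own variable and linking the five copies of a variable by a cycle of implications. Now every variable lies in three clauses, and two clauses share at most one variable. The number of clauses has quadrupled. An assignment violating $t$ clauses yields one violating at most $5t$ original clauses, so the gap is at least $\gamma=\gamma_0/20$.

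Create a point for each pair of clauses that contain opposite literals, and put it in the sets of both clauses. Each set receives at most four points. Pad it to four with private points.

The cell of a variable is the union of the sets of its three clauses. Each point lies in at most six cells, so each cell meets at most 60 others. Divide the cells into 61 classes of disjoint cells, and complete each class to a partition with singletons.

A clause fits only in the cells of its own variables, since it meets any other cell in at most three points. Two clauses of a variable are disjoint exactly when it has the same sign in both. So a collection of clauses can be packed exactly when it can be satisfied. ∎

*Proof of Theorem 3.* The first sentence was proved in Corollary 6 and Proposition 7. For hardness, use Lemma 15 with $r=\lfloor k/12\rfloor$, where $k$ is large enough that $r\ge72M/\gamma$. By taking disjoint copies of the formula, assume $N\ge k$. If a complete packing exists, Lemma 12 gives $\mathrm{OPT}_k\le2Mr^L\ln m$.

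Suppose instead that every packing omits a fraction $\gamma$. Let $T_0$ be any polytree of in-degree at most $k$, take $T$ from Lemma 13, and fix a round $h$. For fixed $\nu$ and $\tau$, the sets held by cell variables of round $h$ form a packing, by conditions 1 and 3. Cell variables of this round therefore hold at most $(1-\gamma)s_h$ set variables of level $h$.

Every other holder is a union variable of round $h$ or belongs to a later round. Later rounds have at most $2(Nr)^{L-h-1}$ blocks, each with at most $(r+2M)N$ variables. Per block of round $h$, these other holders account on average for at most
$$k\Big(\frac{MN}{k-1}+M+2+4M\Big)\le9MN$$
set variables. A block has at least $rN/4$ set variables, so this is a fraction at most $36M/r\le\gamma/2$.

Lemmas 13 and 14, with $\delta=\gamma/2$, give $\mathrm{cost}(T_0)\ge\gamma r^{L+1}\ln m/128$. The two cases differ by a factor at least $\gamma r/(256M)=\Omega(k)$. ∎

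### 5.3 Unbounded in-degree

Without a degree bound, a variable may take many parents from much earlier rounds. We show that a cheap polytree can only give each block a bounded number of holders on average. We then apply hardness of coloring.

Khot (2001) proved that for every sufficiently large $M$ there is a $b$ for which the following is NP-hard: given a graph of maximum degree at most $b$, distinguish the case that it is $M$-colorable from the case that every independent set contains at most a fraction $M^{-(\log M)/25}$ of its vertices.

*Proof of Theorem 4.* Choose $M$ so that this fraction is at most $1/(160KM)$, and choose $r>64KMb$. The set of a vertex consists of its incident edges, padded to size $b$ with private points. Take every $\Pi_j=\{\Omega\}$, so there are no union variables. A proper $M$-coloring is a complete packing, and then $\mathrm{OPT}\le2Mr^L\ln m$.

In the other case, suppose for contradiction that $\mathrm{OPT}\le2KMr^L\ln m$. Lemma 13 gives a monotone $T$ with $\bar c(T)\le4KMr^L$. Fix $h$. Call a variable *high* if its level exceeds $h$, and *low* otherwise. The activity of a high variable depends only on $\omega_{>h}$. Let $\mathrm{pa}^+(v)$ denote the high parents of $v$.

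*Little information passes from low to high variables.* We claim that
$$\sum_{v\text{ high}}\bar H(v\mid\mathrm{pa}^+(v))\le5KMr^L.\tag{6}$$
The left side is at most the cost of the high variables in $T$, plus $\bar H(u)$ for each arc from a low $u$ to a high variable. Assign each such arc to its endpoint farther from the root.

If that endpoint is $u$, then $u$ is the vertex closest to the root in its component of the low subforest. Each component is used at most once in this way. By monotonicity the component is closed under taking parents, so the chain rule bounds $\bar H(u)$ by its cost.

The other arcs are assigned to distinct high variables, of which there are at most $4M(Nr)^{L-h}$. Each contributes at most $bw_h$, for a total of at most $4Mr^{L-1}\le Mr^L$. So the left side of (6) is at most $\bar c(T)+Mr^L$, proving the claim.

*Blocks have few holders.* Call $v$ *open* at a block $(\tau,\mu)$ of round $h$ if $v$ is active when $\omega_{>h}=\tau$, its node is $\mu$ or above $\mu$, and no parent of $v$ has both of these properties. By conditions 1 and 2, every holder of a set variable in the block is open there.

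Fix $v$ and $\tau$, and let $U$ be the set of nodes $\mu$ at which $v$ is open. The active high parents of $v$ are functions of the values at nodes of level $h+1$ outside $U$. For a node $\kappa$ of level at least $h+1$, let $\eta(\kappa)$ be the entropy of $\zeta_\kappa$ given those values. For $\kappa\in U$ it equals $(r-1)^h\ln m$.

If $\kappa$ has higher level, the values at the nodes $\kappa_1,\dots,\kappa_r$ directly below it are conditionally independent. Any one of them, together with $\zeta_\kappa$, determines the rest. Therefore
$$\eta(\kappa)\ge\sum_j\eta(\kappa_j)-\min_j\eta(\kappa_j)\ge(1-1/r)\sum_j\eta(\kappa_j).$$
Iterating,
$$H(v\mid\mathrm{pa}^+(v),\,\omega_{>h}=\tau)\ge(1-1/r)^L\,|U|\,(r-1)^h\ln m\ge|U|\,r^h\ln m/16.$$
Average over $\tau$, sum over $v$, and compare with (6). The average number of open variables per block is at most $80KM$.

For each $\nu$ and $\tau$, the set variables held by one variable form an independent set of the graph, by condition 3. Hence at most half of the set variables of level $h$ are held. This holds for every $h$, so Lemma 14 gives
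$$\bar c(T)\ge r^{L+1}/(16b)>4KMr^L,$$
a contradiction. ∎

## 6 Discussion of the regimes

All our ratios concern the total negative log-likelihood, that is, the code length of the data. They are not multiplicative guarantees for the KL divergence. There are three regimes.

- **Fixed alphabet.** The earlier bounds were constant when all variables had comparable entropies. Ours also cover data mixing common and very rare features. On binary data, no polytree can reduce the Chow–Liu code length by more than half. We have not optimized the constant in Theorem 2.
- **Fixed in-degree.** The best polynomial-time ratio is $\Theta(k)$ unless P = NP. So access to all marginals of order $k+1$ improves the worst-case guarantee of pairwise statistics by at most a constant factor.
- **No restriction.** No constant ratio is possible unless P = NP. However, a table with $s$ rows has at most $s$ values in each column, so Theorem 2 still gives the ratio $O(\log\log s/\log\log\log s)$. For tables of size polynomial in $n$, this is exponentially smaller than $\log n$.

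## 7 Conclusion

Maximum likelihood polytrees admit a constant-factor approximation when the alphabet or the in-degree is bounded, and admit none in general unless P = NP. In the bounded cases the Chow–Liu algorithm achieves it, and our analysis of that algorithm is tight.

Two quantitative questions remain. We do not know whether a different efficient algorithm beats the factor 2 on binary data. For unrestricted polytrees, we do not know how fast the best efficient ratio must grow with the size of the table.

## References

- A. Bhattacharyya, S. Gayen, P. George John, S. Sen and N. V. Vinodchandran. Distribution learning meets graph structure sampling. arXiv:2405.07914, 2024.
- L. L. Campbell. A coding theorem and Rényi's entropy. *Information and Control*, 8, 1965.
- D. Choo, J. Q. Yang, A. Bhattacharyya and C. L. Canonne. Learning bounded-degree polytrees with known skeleton. *ALT*, 2024.
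- C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14(3), 1968.
- S. Dasgupta. Learning polytrees. *UAI*, 1999.
- U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 1998.
- S. Gaspers, M. Koivisto, M. Liedloff, S. Ordyniak and S. Szeider. On finding optimal polytrees. *Theoretical Computer Science*, 592, 2015.
- J. Harviainen, F. Sommer and M. Sorge. Exact and approximate algorithms for polytree learning. arXiv:2605.03622, 2026.
- D. Karger and N. Srebro. Learning Markov networks: maximum bounded tree-width graphs. *SODA*, 2001.
- S. Khot. Improved inapproximability results for MaxClique, chromatic number and approximate graph coloring. *FOCS*, 2001.
- J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.
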